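# Walking Through Waypoints with Linear Programs: An $n^{\Omega(k)}$ Lower Bound for Unit Capacities and $k\le n^{\delta}$ Waypoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Waypoint Routing Problem asks for a shortest walk that visits $k$ given vertices of an $n$-vertex graph and respects edge capacities. For polynomially bounded costs, Amiri, Foerster and Schmid solved it in randomized time $2^kn^{O(1)}$, which is polynomial for logarithmically many waypoints. We prove, without any complexity assumption, that linear programs whose constraints do not depend on the costs cannot match this bound. There is a constant $\delta>0$ such that, for all sufficiently large $k\le n^\delta$, every such relaxation for the complete graph with unit capacities satisfies
$$(\text{number of inequalities})\times(\text{integrality gap})\ \ge\ n^{\delta k}.$$
Arbitrary auxiliary variables are allowed. The bound extends to a family of graphs of maximum degree 3, and to simple cycles through $k$ given vertices. If all capacities are two, then $O(2^kn^2)$ inequalities suffice for an exact program.

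## 1 Introduction

Does a walk through a few waypoints have a small linear description? Two special cases suggest that it should. A closed walk from a source through one further vertex is a flow of value two, whatever the capacities are. And if capacities do not bind, the dynamic program of Held and Karp [17] gives a linear program of size $2^kn^{O(1)}$.

Amiri, Foerster and Schmid [2] showed that capacities and $k$ waypoints can be handled together in randomized *time* $2^kn^{O(1)}$, for polynomially bounded costs. Their algorithm rests on the algebraic method of Björklund, Husfeldt and Taslaman [3]. We show that their result cannot be strengthened to a linear program of comparable size, even an approximate one.

### 1.1 Model

An instance of the *Waypoint Routing Problem* (WRP) consists of an undirected graph $G=(V,E)$ on $n$ vertices with edge capacities, edge costs $\omega$, and a set $W$ of $k\ge2$ waypoints. We consider closed walks and count the common source and destination as a waypoint. A *route* is a closed walk that visits all of $W$, in any order, and traverses no edge more often than its capacity. Unless stated otherwise, all capacities are one. We write $\mathrm{OPT}(\omega)$ for the least cost of a route.

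A *relaxation* for $(G,W)$ is a polyhedron $P$ in variables $y\in\mathbb R^E$ and any number of auxiliary variables $z$, with the following conventions.

1. *Routes are feasible:* if $y$ counts the edge traversals of a route, then $(y,z)\in P$ for some $z$.
2. *Size:* the size of $P$ is its number of inequalities. Equations are free, and coefficients are arbitrary reals.
3. *Gap:* $P$ has gap at most $r\ge1$ if $\min_P\omega\cdot y\ge \mathrm{OPT}(\omega)/r$ for all $\omega\in\{0,1\}^E$.

Thus $P$ may depend on $G$ and $W$ in any way, but the costs enter only through the objective. This is the usual model of approximate extended formulations [6, 26].

**Remark I: Capacity Two.** If all capacities are two, there is a relaxation of size $O(2^kn^2)$ that is exact for all nonnegative costs. This standard fact is Lemma 8 in the Appendix.

**Remark II: Positive Costs.** Zero costs are only a convenience. Our bound holds, up to a factor of two, if the gap is instead guaranteed for costs in $\{1,\lceil 2rn\rceil+1\}$ (Lemma 9).

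### 1.2 Our Contributions

1. **A lower bound for few waypoints.** On $K_n$ with unit capacities, and for sufficiently large $k\le n^\delta$, size times gap is $n^{\Omega(k)}$ (Theorem 1). In this range, polynomial size and polynomial gap are therefore incompatible as soon as $k$ tends to infinity, however slowly. For $k=\Theta(\log n)$, exact relaxations need size $n^{\Omega(\log n)}$.

2. **Sparse graphs and simple cycles.** The bound persists on a family of graphs of maximum degree 3. It also holds for the $k$-Cycle problem of [3], in which the route must be a simple cycle (Section 3).

### 1.3 A Practical Motivation

Waypoints model network functions, such as firewalls, that traffic has to pass. A common way to plan such routes is to solve a flow relaxation and round it; see, e.g., [8]. When a link can carry the demand only once, one may try to tighten the relaxation with more variables and constraints. Our theorem limits every such attempt that does not look at the costs.

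### 1.4 Related Work

Besides the randomized algorithm, [2] gives a deterministic polynomial-time feasibility test for $O((\log\log n)^{1/10})$ waypoints and an algorithm for bounded treewidth. Schierreich and Suchý [23] improved the latter to time $2^{O(\mathrm{tw})}n$, and Blažej et al. [4] studied kernels. For $k$-Cycle feasibility, Wahlström [25] found a polynomial compression, and Gahlawat, Rathod and Zehavi [10] gave a subexponential algorithm on planar graphs.

Running-time lower bounds for these problems assume the Exponential Time Hypothesis. Recent manuscripts report subexponential satisfiability algorithms (see [1]), which adds to the interest of unconditional bounds. Kluk and Nederlof [20] prove such bounds for pure dynamic programming on connectivity problems, with pathwidth as the parameter.

Fiorini et al. [9] and Rothvoss [22] proved exponential lower bounds on linear programs for the traveling salesman problem. Placing such an instance on the waypoints can give no more than $2^{O(k)}$, which is polynomial for $k=O(\log n)$. We know of no earlier superpolynomial bound for WRP or $k$-Cycle in this range. Bounds whose exponent grows with a parameter are known for independent sets of size $k$ [11] and for approximating matchings [24]. In contrast, cycles of *length* $O(\log n)$ have polynomial-size formulations [19]. Our cycles are accordingly much longer than $k$.

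Our proof borrows several ideas:

- the slack factorization of Yannakakis [26];
- the random planting of a small hard instance, from Chan et al. [7];
- the decomposition into spread functions and the approximation by conical juntas, from Göös et al. [14] and Kothari, Meka and Raghavendra [21], with the recursion and the use of decaying expansions modelled on [21];
- Grigoriev's functional for Tseitin formulas [15] (these formulas were used for extension complexity in [13]);
- a ladder resembling the exclusive-or gadget of Garey, Johnson and Tarjan [12].

The theorems of [7, 14, 21] do not apply directly, because they concern matrices in which *every* solution and objective together encode an assignment of the small instance. Our cost functions must be tailored to the vertices of a long cycle, so only a tiny fraction of the pairs do. The new ingredients are a planting lemma for this situation and a gadget whose cycles all visit the waypoints in the same order.

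### 1.5 Paper Organization

Section 2 proves the lower bound. Section 3 treats simple cycles and sparse graphs, and Section 4 concludes. The Appendix justifies the two remarks.

## 2 Walking Through Few Waypoints on Complete Graphs

We isolate the two properties of a relaxation that the proof uses.

**Theorem 1.** *There are constants $\delta>0$ and $k_0$ with the following property. Let $k_0\le k\le n^\delta$, let $W$ be a set of $k$ vertices of $K_n$ with unit capacities, and let $r\ge1$. Let $P$ be a polyhedron with $S\ge1$ inequalities such that*

*(a) the incidence vector of every simple cycle through $W$ extends to a point of $P$, and*

*(b) $\min_P\omega\cdot y\ge1/r$ for every $\omega\in\{0,1\}^E$ that admits no route of cost zero.*

*Then $Sr\ge n^{\delta k}$.*

Every relaxation with gap at most $r$ satisfies (a) and (b). Fixing a large $k$ and letting $n$ grow gives:

**Corollary 1.** *There is no function $f$ such that WRP on complete graphs with unit capacities has relaxations whose size and gap are both at most $f(k)\,n^{O(1)}$.*

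**Overview.** We start from a formula whose unsatisfiability has no local linear proof (§2.1). We encode it in a small graph with $k$ waypoints (§2.2). We then hide each segment of this graph at a random position between two consecutive waypoints of a long cycle (§2.3). The main step shows that one inequality is very unlikely to notice many of the hidden positions (§2.4, §2.5). A small relaxation would thus give a local linear proof after all (§2.6).

Throughout, $k_0$ is sufficiently large and $\delta\le1/20000$. We set
$$q=\lfloor n^{1/20000}\rfloor\ \ge k,\qquad b=q^{690},\qquad L=q^{700}.$$
We do not optimize the constants.

### 2.1 Junta Preliminaries

Let $X$ be a subcube of $\{0,1\}^m$. For $g\colon X\to\mathbb R$, let $\|g\|$ be the average of $|g|$ over $X$. A *conical $D$-junta* is a sum of nonnegative functions, each depending on at most $D$ variables. For $D<0$, only the zero function counts as one.

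Let $\operatorname{dist}^X_D(g)$ be the infimum of $\|g-h\|$ over all conical $D$-juntas $h$. We omit $X$ when it is the whole cube. Two facts follow from the definition.

- **(D1)** $\operatorname{dist}^X_D$ is subadditive, positively homogeneous, nonincreasing in $D$, and at most $\|g\|$.
- **(D2)** If fixing a set of at most $j$ variables splits $X$ into subcubes $X'$, then $\operatorname{dist}^X_{D+j}(g)$ is at most the average of $\operatorname{dist}^{X'}_D(g)$.

There is a constant $0<\eta\le1$ such that, for every large even $\nu$, some cubic graph $\Gamma$ on $\nu$ nodes satisfies $|\partial A|\ge\eta|A|$ whenever $|A|\le\nu/2$ [5]. Here $\partial A$ is the set of edges leaving $A$. Fix such a graph with $k/100\le\nu\le k/93$.

Give each of its $m=3\nu/2$ edges a variable $x_e$, and choose bits $\beta_v$ with odd sum. The equations
$$\sum_{e\ni v}x_e=\beta_v\pmod 2\qquad(v\in V(\Gamma))$$
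have no common solution. Writing each as four clauses gives an unsatisfiable 3-CNF formula in which every variable occurs eight times. Let $\operatorname{viol}(x)$ be the number of falsified clauses. It equals the number of violated equations.

**Lemma 1 (after [15]).** *If $0\le D<\eta\nu/4$, then $\operatorname{dist}_D(\operatorname{viol}-1/r)\ge2^{-m}/r$.*

*Proof.* Put $\chi_B(x)=(-1)^{\sum_{e\in B}x_e}$ and $\beta(A)=\sum_{v\in A}\beta_v$. Define a linear functional $\tilde{\mathbb E}$ by $\tilde{\mathbb E}\chi_{\partial A}=(-1)^{\beta(A)}$ for $|A|<\nu/2$, and $\tilde{\mathbb E}\chi_B=0$ for all other $B$. This is well defined because $\Gamma$ is connected. We have $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\operatorname{viol}=0$. Every Fourier coefficient of $g$ is at most $\|g\|$ in absolute value, so $|\tilde{\mathbb E}g|\le2^m\|g\|$.

Let $B$ be a set of at most $D$ edges. The sets $A$ with $|A|<\nu/2$ and $\partial A\subseteq B$ all have $|A|<\nu/4$, so they are closed under symmetric difference. Their equations $\sum_{e\in\partial A}x_e=\beta(A)$ are therefore closed under addition modulo 2. They do not include $0=1$, so they have solutions. On functions of the variables in $B$, $\tilde{\mathbb E}$ is the mean over these solutions.

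Hence $\tilde{\mathbb E}h\ge0$ for every conical $D$-junta $h$. This gives $\tilde{\mathbb E}(\operatorname{viol}-1/r-h)\le-1/r$, and the lemma follows. ∎

### 2.2 A Template with a Fixed Waypoint Order

We build a graph $H$ with one gadget for each variable and each clause. Every gadget has its own *entrance* and *exit*, both of which are waypoints. The gadgets are arranged in a ring. Each exit is joined to the next entrance by a path with one inner vertex, which is also a waypoint.

**Variable gadgets.** The gadget of a variable is a ladder with 51 rungs. Rung $j$ is a path of two edges, with a waypoint in the middle and two *ports* $o_j^0,o_j^1$ as ends. For $a\in\{0,1\}$:

- the *$a$-edge of gap $j$* joins $o_j^a$ to $o_{j+1}^{1-a}$, for $1\le j\le50$;
- the $a$-edge of gap $0$ joins the entrance to $o_1^{1-a}$;
- the $a$-edge of gap $51$ joins $o_{51}^a$ to the exit.

Every port has degree three and meets one $0$-edge and one $1$-edge. The $a$-edges and the rungs form a path from entrance to exit, the *$a$-zigzag*. Both zigzags visit the rungs in the same order.

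**Clause gadgets.** The entrance and exit of a clause are joined by a *penalty edge* and by one *lane* for each literal. Suppose the literal is the $i$-th occurrence of its variable, $1\le i\le 8$, and is false when the variable has value $a$. In the ladder of that variable, subdivide the $a$-edge of gap $6i-3$ by vertices $\ell_1,\ell_2$ and the $a$-edge of gap $6i$ by $\ell_3,\ell_4$, numbered along the $a$-zigzag. Add three edges to complete the lane
$$\text{clause entrance},\ \ell_1,\ \ell_2,\ \ell_3,\ \ell_4,\ \text{clause exit}.$$
The vertices $\ell_1,\dots,\ell_4$ have degree three. Gaps whose number is not divisible by 3 are left untouched, and we call them *plain*.

Penalty edges cost one, and all other edges cost zero. There are $54m+12\nu=93\nu$ waypoints. We lengthen one connecting path by further waypoints to obtain exactly $k$.

For $x\in\{0,1\}^m$, let $C_x$ go around the ring as follows. In the ladder of $e$, it takes the $x_e$-zigzag. In a clause, it takes the lane of the first true literal, or the penalty edge if there is none.

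**Lemma 2 (Template).** *Every $C_x$ is a simple cycle of cost $\operatorname{viol}(x)$, and all these cycles visit the waypoints in the same order $w_1,\dots,w_k$. With unit capacities, $H$ has no route of cost zero, in any order of the waypoints.*

*Proof.* The lane of a true literal avoids the zigzag chosen for its variable. This gives the first statement.

Suppose $R$ is the edge set of a route of cost zero. It is connected and has even degrees. If a cycle in $R$ has only vertices of degree at most three in $H$, then it is a whole component of $R$. So every such cycle in $R$ must contain all waypoints.

Every rung belongs to $R$, so each port has exactly one of its two gap edges in $R$. A plain gap cannot have both edges in $R$, because they would form a 6-cycle with the two adjacent rungs. Plain gaps come in consecutive pairs, and the rung between them shows that each pair has two edges in $R$. Hence every plain gap has exactly one.

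Every rung borders a plain gap. It therefore has a value $a$ such that the gap edges used at its ports are exactly the two (possibly subdivided) $a$-edges. Every gap has an unsubdivided edge, so consecutive rungs have the same value. The ladders thus define an assignment $x$.

Consider a clause falsified by $x$. The connecting edge at its entrance lies in $R$, so by parity the first edge of some lane does too. The literal of this lane is false, so $R$ contains the four edges joining $\ell_1,\dots,\ell_4$ to ports. Parity at $\ell_1$ gives $\ell_1\ell_2\notin R$, and parity at $\ell_2$ then gives $\ell_2\ell_3\in R$. This edge and the zigzag from $\ell_2$ to $\ell_3$ form a cycle in $R$ that contains only three waypoints and whose vertices have degree at most three. This is a contradiction. ∎

**Windows.** We now encode the pieces of $C_x$ by words of equal length. The *tokens* are:

- the non-waypoint vertices of $H$;
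- one *socket* for each pair of a waypoint and an incident edge;
- four *fillers* for each $i\in[k]$.

There are $O(k)$ tokens. *Segment $i$* of $C_x$ runs from $w_i$ to $w_{i+1}$, with indices modulo $k$, and has at most four inner vertices. Its *window* $\operatorname{win}_i(x)$ lists the socket through which it leaves $w_i$, its inner vertices, and the socket through which it enters $w_{i+1}$. We prepend fillers of $i$ to reach length six. By construction:

- **(W1)** For each $x$, the $k$ windows consist of $6k$ distinct tokens.
- **(W2)** Each window depends on at most three variables.
- **(W3)** Over all $x$, each token occurs in the windows of at most two segments.

### 2.3 Planting the Template

Identify $w_1,\dots,w_k$ with the waypoints of $K_n$. Fix a set $Z$ of $L^{25}$ other vertices, and put $\Sigma=Z^6$. The elements of $[k]\times[L]$ are *cells*. An *array* $\alpha$ assigns an element of $\Sigma$ to each cell. If all its vertices are distinct, it describes the simple cycle
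$$C(\alpha)=w_1,\alpha_{1,1},\dots,\alpha_{1,L},\ w_2,\alpha_{2,1},\dots,\alpha_{k,L},\ w_1 .$$

**Definition 1 (Planting).** A *planting* consists of the following independent uniform choices:

1. a vertex $\psi(\tau)\in Z$ for every token $\tau$;
2. a position $p_i\in[L]$ for every $i\in[k]$;
3. a *list* of $L^{10}$ independent elements of $\Sigma$ for every cell.

It is *clean* if all sampled vertices are distinct.

At most $7L^{12}$ vertices are sampled, so a planting is clean with probability at least $1/2$.

Put $u_i(x)=\psi(\operatorname{win}_i(x))\in\Sigma$. Given a planting, an assignment $x$ and a set $U\subseteq[k]$, draw an array as follows. For $i\in U$, the cell $(i,p_i)$ receives $u_i(x)$. Every other cell independently receives a uniform entry of its list. For a function $F$ on arrays, let
$$g_{F,U}(x)=\text{the expected value of }F\text{ on this array}.$$
So $g_{F,U}$ is a function of $x$ that is determined by the planting and is linear in $F$. By (W1), its value at a fixed $x$, averaged over plantings, is the mean $\mathbb EF$ over uniform arrays. This remains true if the positions are fixed.

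**Lemma 3 (Planted costs).** *For every clean planting there is a cost function $\omega\in\{0,1\}^{E(K_n)}$ with no route of cost zero, such that $\omega(C(\alpha))=\operatorname{viol}(x)$ for every $x$ and every array $\alpha$ that can be drawn for $x$ with $U=[k]$.*

*Proof.* Let *cluster $i$* consist of

- $w_i$ and the images of its sockets and of the fillers of $i$;
- the vertices in the lists of the cells $(i,p)$ with $p<p_i$;
- the vertices in the lists of the cells $(i-1,p)$ with $p>p_{i-1}$.

The clusters are disjoint. Map each edge of $H$ to an edge of $K_n$ by applying $\psi$ to its ends, where a waypoint end is represented by the socket of that edge. Give cost zero to all edges inside clusters and to the images of zero-cost edges. Give cost one to all other edges.

Contracting the clusters would turn a zero-cost route in $K_n$ into one in $H$, contrary to Lemma 2. The cycle $C(\alpha)$ consists of edges inside clusters and the images of the edges of $C_x$, so its cost is $\operatorname{viol}(x)$. ∎

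### 2.4 Spread Functions and Their Properties

A *pattern* $\kappa$ assigns elements of $\Sigma$ to a set of $|\kappa|$ cells. We write

- $1_\kappa$ for the indicator that an array agrees with $\kappa$;
- $F|_\kappa$ for $F$ with these values substituted, viewed as a function on arrays that ignores the cells of $\kappa$;
- $F[\kappa]$ for the mean of $F|_\kappa$.

**Definition 2 (Spread).** A function $F\ge0$ with positive mean is *spread* if $F[\kappa]\le e^{|\kappa|/b}\,\mathbb EF$ for all patterns $\kappa$.

**Lemma 4 (Decomposition).** *Every function $F$ from arrays to $[0,1]$ can be written as a finite sum $F=F_{\rm rest}+\sum_\gamma1_{\kappa_\gamma}F_\gamma$, where*

1. *$F_{\rm rest}\ge0$ has mean less than $q^{-2k}$;*
2. *each $F_\gamma$ is spread, takes values in $[0,1]$, and ignores the cells of $\kappa_\gamma$;*
3. *$|\kappa_\gamma|\le bq^2$ for all $\gamma$, and $\sum_\gamma|\Sigma|^{-|\kappa_\gamma|}\le q^2$.*

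*Proof.* Start with the remainder $F'=F$. While its mean $\mu$ is at least $q^{-2k}$, choose $\kappa$ maximizing $F'[\kappa]e^{-|\kappa|/b}$, and split off $1_\kappa\cdot F'|_\kappa$. The support of $F'$ shrinks, so the process ends. By maximality, $F'|_\kappa$ is spread.

Comparison with the empty pattern gives $1\ge F'[\kappa]\ge e^{|\kappa|/b}\mu$. Hence $|\kappa|\le2kb\ln q\le bq^2$. It also shows that the step multiplies the mean by at most $1-|\Sigma|^{-|\kappa|}\le\exp(-|\Sigma|^{-|\kappa|})$. Before the last step the mean is at least $q^{-2k}$, so the sum in item 3 is at most $2k\ln q+1\le q^2$. ∎

The next lemma lets us replace averages over lists by true averages.

**Lemma 5 (Sampling).** *Let $a>0$, and let $\phi$ be a real function on arrays with $|\phi[\kappa]|\le aL^{|\kappa|}$ for all $\kappa$. With probability at least $1-e^{-L}$, the average of $\phi$ over the product of the lists differs from $\mathbb E\phi$ by at most $a/2$.*

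*Proof.* Order the $N=kL\le L^2$ cells, and let $\phi_j$ be $\phi$ averaged over the lists of the first $j$ cells. We maintain the invariant
$$|\phi_j[\kappa]-\phi[\kappa]|\le\frac{j}{2N}\,aL^{|\kappa|}$$
for all patterns $\kappa$ on the remaining cells.

Suppose it holds for $j$, and fix the first $j$ lists. For a pattern $\kappa$ on the cells after cell $j+1$, the number $\phi_{j+1}[\kappa]$ is an average of $L^{10}$ independent terms. Each term has mean $\phi_j[\kappa]$ and absolute value at most $2aL^{|\kappa|+1}$. By Hoeffding's inequality [18], a deviation above $aL^{|\kappa|}/(2N)$ has probability at most
$$2\exp\!\big(-L^{10}/(32N^2L^2)\big)\le2\exp(-L^4/32).$$
There are at most $N(|\Sigma|+1)^N=\exp(O(L^2\ln L))$ pairs $(j,\kappa)$. A union bound gives the invariant for $j=N$ with the required probability. ∎

Now fix a spread function $F$ of mean one. For $J\subseteq[k]$ and an assignment $x$, obtain $D_{J,x}$ from $F$ by applying the following operation at each cell $(i,p_i)$ with $i\in J$:

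> substitute $u_i(x)$, and subtract the uniform average over that cell.

These operations commute, and $D_{J,x}$ ignores the cells involved. For $J\neq\emptyset$, call $(J,x)$ *exceptional* if
$$|D_{J,x}[\kappa]|>q^{-3|J|}L^{|\kappa|}\quad\text{for some pattern }\kappa .$$
This event depends only on $p_i$ and $u_i(x)$ for $i\in J$. In particular, it does not depend on the lists.

**Lemma 6 (Exceptions are rare).** *A fixed pair $(J,x)$ with $|J|=j\ge1$ is exceptional with probability at most $q^{-6j}$.*

*Proof.* It suffices to consider patterns that avoid the cells $(i,p_i)$, $i\in J$. Expanding $D_{J,x}$ into $2^j$ terms and using spreadness gives $|D_{J,x}[\kappa]|\le4^j2^{|\kappa|}$. A witness $\kappa$ therefore satisfies $(L/2)^{|\kappa|}<(4q^3)^j$, and hence $L^{|\kappa|}\le q^{4j}$. Since $kL|\Sigma|+1\le L^{153}$, at most $q^{612j}$ patterns are this small. Fix one of them.

We use the orthogonal (Efron–Stein) decomposition [16, §8.3]. For a function $\Phi$ of independent variables, the components
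$$\Phi_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbb E[\Phi\mid\alpha_B]$$
satisfy $\sum_A\mathbb E\Phi_A^2=\mathbb E\Phi^2$.

Split $[L]$ into intervals of length $b$, and condition on the interval containing $p_i$ for each $i\in J$. These intervals give a set $M$ of $jb$ cells. Let $\Phi$ be $F|_\kappa$ averaged over all cells outside $M$. Spreadness gives $0\le\Phi\le e^j2^{|\kappa|}$.

The set $A=\{(i,p_i):i\in J\}$ is uniform among $b^j$ distinct subsets of $M$. If it avoids the cells of $\kappa$, then $D_{J,x}[\kappa]$ is the value of $\Phi_A$ at $(u_i(x))_{i\in J}$. By (W1), this point is uniform in $\Sigma^J$. Therefore
$$\mathbb E\big[D_{J,x}[\kappa]^2\cdot 1\{A\text{ avoids }\kappa\}\big]\le(e^2/b)^j\,4^{|\kappa|}.$$
By Markov's inequality, $\kappa$ is a witness avoiding $A$ with probability at most $(e^2q^6/b)^j$. Summing over patterns gives $(e^2q^{618}/b)^j\le q^{-6j}$. ∎

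### 2.5 From Inequalities to Juntas

**Lemma 7 (Planting).** *For every function $F$ from arrays to $[0,1]$, every $U\subseteq[k]$, every subcube $X$, and every integer $d\le k$,*
$$\mathbb E\operatorname{dist}^X_{21d}(g_{F,U})\le q^{-d}.$$
*The expectation is over all plantings, clean or not.*

*Proof.* For $d\le0$ this follows from $0\le g_{F,U}\le1$. Let $d\ge1$, and assume the lemma for all smaller $d$ and all $F,U,X$. We first treat spread functions and then the pieces of Lemma 4.

**Claim 1.** *If $F$ is spread, then $\mathbb E\operatorname{dist}^X_{21d}(g_{F,U})\le7q^{-d-3}$.*

**Claim 2.** *If $F$ is spread and ignores the cells of a pattern $\kappa$ with $|\kappa|\le bq^2$, then $\mathbb E\operatorname{dist}^X_{21d}(g_{1_\kappa F,U})\le8q^{-d-3}\,|\Sigma|^{-|\kappa|}$.*

*Proof of Claim 1.* Let $\mu=\mathbb EF\le1$. Define $D_{J,x}$ and exceptional pairs with respect to $F/\mu$, for $J\subseteq U$ and $x\in X$.

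*Plantings with an exceptional pair.* Fix $(J,x^0)$ with $|J|=j\ge1$, and let $\mathcal E$ be the event that it is exceptional. Let $Y$ be the set of $6j$ tokens in the windows $\operatorname{win}_i(x^0)$, $i\in J$. Let $I\supseteq J$ be the set of segments in $U$ that use a token of $Y$ under some assignment. By (W3), $|I|\le7j$. By (W2), fixing at most $21j$ variables splits $X$ into subcubes $X'$ on which the windows of $I$ are constant.

For one such $X'$, condition on the positions of $I$, on $\psi$ restricted to $Y$, and on $\psi$ restricted to the windows of $I$. This determines $\mathcal E$. On $X'$ we have $g_{F,U}=g_{F',U\setminus I}$, where $F'$ is the now fixed function obtained by substituting the planted values of $I$ into $F$.

On $X'$, the segments in $U\setminus I$ use no revealed token. They avoid $Y$ by the definition of $I$, and they avoid the windows of $I$ by (W1). So the conditioning does not affect the distribution of $g_{F',U\setminus I}$ on $X'$, and the induction hypothesis applies with $d-j$. By (D2),
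$$\mathbb E\big[1_{\mathcal E}\operatorname{dist}^X_{21d}(g_{F,U})\big]\le\Pr[\mathcal E]\,q^{j-d}.$$

Each window has at most eight values, so there are at most $(8k)^j$ distinct events with $|J|=j$. By Lemma 6, all of them together contribute at most
$$\sum_{j\ge1}(8k)^jq^{-6j}q^{j-d}\le2q^{-d-3}.$$

*Plantings without an exceptional pair.* Fix positions and $\psi$ for which no pair is exceptional. At every planted cell, write substitution as the uniform average plus the difference between the two. Expanding gives
$$g_{F,U}(x)=\mu\sum_{J\subseteq U}\Delta_J(x).$$
Here $\Delta_J(x)$ is $D_{J,x}$, averaged uniformly over the cells $(i,p_i)$ with $i\in U\setminus J$, and then averaged over the lists. By (W2), $\Delta_J$ depends on at most $3|J|$ variables.

Lemma 5 applies to the last averaging with $a=q^{-3|J|}$. For $J\neq\emptyset$ its hypothesis holds because $(J,x)$ is not exceptional, and for $J=\emptyset$ it holds by spreadness. There are at most $4^k$ pairs $(J,x)$. So, except with probability $4^ke^{-L}\le q^{-d-3}$,
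$$\Delta_\emptyset\ge\tfrac12\qquad\text{and}\qquad|\Delta_J(x)|\le2q^{-3|J|}\quad\text{for all }J\ne\emptyset,\ x\in X.$$
In this case
$$\sum_{|J|\le d}\Delta_J=\Big(\Delta_\emptyset-\sum_{1\le|J|\le d}2q^{-3|J|}\Big)+\sum_{1\le|J|\le d}\big(\Delta_J+2q^{-3|J|}\big)$$
is a conical $3d$-junta, since $k\le q$ makes the first bracket nonnegative. The terms with $|J|>d$ have total absolute value at most $\sum_{j>d}2q^{-2j}\le4q^{-d-3}$.

If the sampling fails, the distance is still at most one. The three contributions add up to $(2+4+1)q^{-d-3}$. ⊣

*Proof of Claim 2.* Let $K$ be the set of cells of $\kappa$. For $J\subseteq U$, let $\mathcal E_J$ be the event that $(i,p_i)\in K$ for all $i\in J$. The functions $1_\kappa$ and $F$ depend on disjoint sets of cells. So if $J$ is exactly the set of $i\in U$ with $(i,p_i)\in K$, then $g_{1_\kappa F,U}=g_{1_\kappa,J}\cdot g_{F,U\setminus J}$. Consequently, for every planting,
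$$\operatorname{dist}^X_{21d}(g_{1_\kappa F,U})\le\sum_{J\subseteq U}1_{\mathcal E_J}\operatorname{dist}^X_{21d}\big(g_{1_\kappa,J}\cdot g_{F,U\setminus J}\big).$$

Fix $J$ with $|J|=j$, and condition on its positions. Fix the at most $3j$ variables on which its windows depend, splitting $X$ into subcubes $X'$. On each $X'$, the factor $g_{1_\kappa,J}$ is a nonnegative constant with expectation $|\Sigma|^{-|\kappa|}$. It is determined by the lists of $K$ and the images of the tokens in the windows of $J$. The factor $g_{F,U\setminus J}$ uses only other lists, other positions and, by (W1), other tokens. The two factors are thus independent.

For $J=\emptyset$, Claim 1 bounds the expected term by $7q^{-d-3}|\Sigma|^{-|\kappa|}$. For $j\ge1$ we have $\Pr[\mathcal E_J]\le(bq^2/L)^j=q^{-8j}$. By (D2) and the induction hypothesis, these terms contribute at most
$$|\Sigma|^{-|\kappa|}\sum_{j\ge1}k^jq^{-8j}q^{j-d}\le q^{-d-3}\,|\Sigma|^{-|\kappa|}.\qquad\dashv$$

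Finally, decompose an arbitrary $F$ by Lemma 4. The remainder satisfies $\mathbb E\|g_{F_{\rm rest},U}\|=\mathbb EF_{\rm rest}<q^{-2k}$. By (D1) and Claim 2,
$$\mathbb E\operatorname{dist}^X_{21d}(g_{F,U})\le q^{-2k}+q^2\cdot8q^{-d-3}\le q^{-d}.\qquad∎$$

### 2.6 Putting It All Together

*Proof of Theorem 1.* **Slack functions.** Using (a), choose a point of $P$ above each cycle $C(\alpha)$. For $1\le\rho\le S$, let $F_\rho(\alpha)$ be the slack of inequality $\rho$ at this point, and let $F_0(\alpha)=1$. On arrays with repeated vertices, set all these functions to zero. Discard those that vanish everywhere, and scale each of the others to have maximum one. They do not depend on any planting.

Take a clean planting, and let $\omega$ be its cost function from Lemma 3. By (b) and linear programming duality, there are multipliers $\lambda_\rho\ge0$ with
$$\omega(C(\alpha))-\frac1r=\sum_\rho\lambda_\rho F_\rho(\alpha)\tag{1}$$
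for all arrays $\alpha$ without repeated vertices. Evaluating (1) at an array with $F_\rho(\alpha)=1$ shows that $\lambda_\rho\le n$.

**Averaging.** Average (1) over the arrays drawn for $x$ with $U=[k]$. Lemma 3 gives
$$\operatorname{viol}(x)-\frac1r=\sum_\rho\lambda_\rho\,g_{F_\rho,[k]}(x).$$
Let $d=\lfloor\eta\nu/100\rfloor$, so that $21d<\eta\nu/4$ and $d\le k$. By Lemma 1 and (D1), every clean planting satisfies
$$\frac{2^{-k}}r\le n\sum_\rho\operatorname{dist}_{21d}\big(g_{F_\rho,[k]}\big).$$
By Lemma 7, the right-hand side has expectation at most $n(S+1)q^{-d}$ over all plantings. It is nonnegative, and at least half of all plantings are clean. Hence
$$Sr\ge\frac{q^d}{2^{k+2}\,n}.$$

We have $d=\Omega(k)$, $q\ge k\ge k_0$ and $q=n^{\Omega(1)}$. For sufficiently large $k_0$, the denominator is therefore at most $q^{d/2}$. Thus $Sr\ge q^{d/2}\ge n^{\delta k}$ for a sufficiently small constant $\delta>0$. ∎

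## 3 Simple Cycles and Sparse Graphs

Define relaxations for the $k$-Cycle problem as in §1.1, with simple cycles through $W$ in place of routes. A cost function without a zero-cost route has no zero-cost cycle through $W$ either. These relaxations therefore satisfy (a) and (b) as well.

**Corollary 2.** *For $k_0\le k\le n^\delta$, every relaxation of the $k$-Cycle problem on $K_n$ with size $S\ge1$ and gap at most $r$ satisfies $Sr\ge n^{\delta k}$.*

Large degrees are not needed. Obtain $G_n$ from $K_n$ by replacing every vertex $v$ with a ring of $n$ vertices: $v$ itself, and one attachment point for each edge at $v$. This graph has $n^2$ vertices and maximum degree 3.

**Corollary 3.** *Let $k_0\le k\le n^\delta$, and let $W$ consist of $k$ of the original vertices. Every relaxation of WRP with unit capacities, or of the $k$-Cycle problem, on $(G_n,W)$ with size $S\ge1$ and gap at most $r$ satisfies $Sr\ge|V(G_n)|^{\delta k/2}$.*

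*Proof.* Give the ring edges cost zero and treat their variables as auxiliary. A simple cycle of $K_n$ through $W$ lifts to one of $G_n$ by taking, in the ring of each visited vertex $v$, the arc that contains $v$. This gives (a). Contracting the rings turns a zero-cost route in $G_n$ into one in $K_n$. This gives (b), and Theorem 1 applies. ∎

## 4 Conclusion

With unit capacities, the number of waypoints enters the exponent of $n$ in every exact relaxation for complete graphs, although it does not in the running time of the algorithm of [2]. Allowing a polynomial gap does not change this, while raising all capacities to two does.

The result concerns one polyhedron that serves all costs. It does not bound algorithms that generate constraints after seeing the costs.

Three questions remain open. Does size $n^{O(k)}$ suffice for an exact relaxation? Our lower bound is polynomial for each fixed $k$, and we have no matching upper bound. Does the lower bound extend to semidefinite programs? And what happens on planar graphs, where our planting is not available?

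## Appendix: Deferred Proofs for Section 1.1

**Lemma 8 (folklore, after [17]).** *If $G$ is connected and all capacities are two, then WRP has a relaxation of size $O(2^kn^2)$ that is exact for all nonnegative costs.*

*Proof.* Fix $s\in W$. Form a digraph on the pairs $(v,A)$ with $v\in V$ and $A\subseteq W$. For each orientation $(u,v)$ of an edge, add the arcs $(u,A)\to(v,A\cup(\{v\}\cap W))$. The auxiliary variables describe a unit flow from $(s,\{s\})$ to $(s,W)$, and $y_e$ is the total flow on arcs arising from $e$. The only inequalities are the nonnegativity constraints on the flow.

Every route gives such a flow. The optimum is attained by a path in the digraph, that is, by a closed walk through $W$. If this walk traverses an edge three or more times, removing two traversals preserves connectivity and even degrees. So the optimum is attained by a route. ∎

**Lemma 9.** *Let $k_0\le k\le n^\delta$, $r\ge1$ and $M=\lceil2rn\rceil$. Suppose a relaxation of size $S\ge1$ for $K_n$ with unit capacities and $k$ waypoints has value at least $\mathrm{OPT}/r$ for all costs in $\{1,M+1\}$. Then $2Sr\ge n^{\delta k}$.*

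*Proof.* Let $\omega$ be a cost function from Lemma 3. Under the costs $1+M\omega$, every route costs at least $M$. By duality,
$$|C(\alpha)|+M\omega(C(\alpha))-M/r$$
is a nonnegative combination of the slack functions $F_\rho$. All cycles $C(\alpha)$ have the same length, which is at most $n\le M/(2r)$. Dividing by $M$ and adding a nonnegative multiple of $F_0$ gives (1) with $2r$ in place of $r$. The rest of §2.6 is unchanged. ∎
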